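# Sparse learning in wireless networks: the price of concatenating sub-chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear observations needed to recover a sparse cost-to-go function is characterized for networks whose finite state machine (FSM) is a concatenation of sub-chains. The observations are noiseless projections of the Bellman equation, the decoder knows the transition matrix, the discount factor satisfies $\gamma\ge1/2$, and every function supported on $S$ of the $N$ states must be recovered by $\ell_1$ minimization. For $D$ independent irreducible sub-chains from a fixed finite collection, with $S$ and $1/(1-\gamma)$ subexponential in $D$, we determine the exact growth exponent of the number of random binary projections. Reweighting the $\ell_1$ norm removes this exponent if every sub-chain has an invertible transition matrix. It leaves the exponent unchanged if even one is singular and $S$ is at least the largest sub-chain size. For interacting sub-chains with a common strongly connected graph, the worst-case exponent is given by an entropy formula on that graph. Over all $N$-state chains, the worst-case number of observations has the exact order $\min\{N,S\sqrt N/(1-\gamma)\}$. The last two results cannot be improved by any projection designed without knowledge of the transition probabilities.

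## Introduction

Markov models of wireless networks are assembled from small components, such as retransmission counters, backoff timers and buffers. The state space grows exponentially with the number of components. Levorato, Mitra and Goldsmith [1] proposed to estimate the cost-to-go function of such a model by Compressed Sensing (CS), with sensing matrix $R(I-\gamma P)$, where $R$ is a random projection and $P$ is the transition matrix.

Theorem 2 in [1] asserts that this matrix has the restricted isometry property (RIP) with $O(S^2\sqrt{N\log N})$ observations, however the sub-chains are concatenated. The argument replaces the norms of the columns of $P$ by their average. However, a reset state is entered from many states, and its column is much longer than average. As we show below, the RIP fails for the forward counter of [1]. This leaves a natural question: *what does the concatenation of sub-chains cost in observations, and which property of the sub-chains sets the cost?*

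Our contributions are as follows: 1) we identify an index of $P$ that determines the number of observations, up to a logarithm and a factor depending on sparsity and discount; 2) we compute its exponent for independent sub-chains; 3) we determine when rescaling the columns lowers that exponent; 4) we compute the worst-case exponent for interacting sub-chains from their connectivity; 5) we find the exact worst-case order over all chains.

The closest results concern correlated random designs. The guarantees in [2,3] grow with the largest squared column norm, which is of order $N$ for one forward counter. März et al. [4] express the sampling rate for a given signal as a conic Gaussian width, which remains to be evaluated. Kelner et al. [5,6] allow a few outlying eigenvalues and, in [6], rescale the columns. The upper bound in our Theorem 1 uses the same covariance splitting technique, which already yields a $\sqrt N$ bound up to logarithms and powers of $S/(1-\gamma)$. Sparse near-dependencies are known to defeat separable penalties [7] and the preconditioned Lasso [8] on specially constructed designs, and our lower bound for weights uses that mechanism. To our knowledge, the converse in Theorem 1, the two exponents, the invertibility criterion and the sharp worst-case order are new.

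The effect of concatenation is already visible with two components. For fixed $S\ge2$ and $\gamma$, one forward counter requires $O(\log N)$ observations. Two independent counters of equal length require $\Theta(\sqrt N)$, even with the best weights.

Section 'System model and problem formulation' defines the problem, and Section 'Sparse estimation of cost functions' introduces the index. Section 'Structure of the graph' treats concatenation. Section 'Performance bounds' gives the worst-case order and discusses other decoders and bases. Section 'Examples' evaluates the sub-chains of [1]. The proofs are in Appendices 1–4.

## System model and problem formulation

Let $P$ be the $N\times N$ transition matrix of the FSM and let $\gamma\in[1/2,1)$. Define $\Gamma=1/(1-\gamma)$ and $B=I-\gamma P$, with columns $b_j$. The cost-to-go function $x$ and the cost vector $\mathbf c$ satisfy $Bx=\mathbf c$. Since $P$ and $B^{-1}/\Gamma$ are stochastic,

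$$\|x\|_\infty\le\Gamma\|Bx\|_2,\qquad \|B\|_F\le2\sqrt N,\qquad \|B^{-1}\|_F\le\Gamma\sqrt N. \tag{1}$$

We adopt the model analyzed in Appendix 2 of [1]. The decoder knows $P$ and a $K\times N$ matrix $R$, and observes $R\mathbf c=RBx$.ᵃ The vector $x$ is $S$-sparse, meaning that it has at most $S$ non-zero entries.ᵇ We call $R$ *binary* if its entries are independent uniform signs.

For positive weights $w_j$, let $\|x\|_w=\sum_jw_j|x_j|$. The noiseless form of the weighted Lasso is

$$\min_{x'}\|x'\|_w\quad\text{subject to}\quad RBx'=RBx. \tag{2}$$

The program *succeeds* if, for every $S$-sparse $x$, its unique solution is $x$.

**Definition 1.** Each of the following numbers is the least $K\ge1$ with the stated property.

- $K_S(P)$: for binary $R$, the program with unit weights succeeds with probability at least $1/2$.
- $K_S^{\rm w}(P)$: for binary $R$, with probability at least $1/2$ there are weights for which the program succeeds. The weights may depend on both $P$ and $R$.
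- $K_S^{\rm opt}(\mathcal P)$, for a family $\mathcal P$ of chains: some distribution of $R$ makes the program with unit weights succeed with probability at least $1/2$ for each $P\in\mathcal P$.

Clearly $K_S^{\rm w}(P)\le K_S(P)$ and $K_S^{\rm opt}(\mathcal P)\le\sup_{P\in\mathcal P}K_S(P)$. Throughout, $c$ and $C$ are positive absolute constants, and a subscript $\mathcal Q$ indicates dependence on a collection of sub-chains. Logarithms are natural.

## Sparse estimation of cost functions

Call a state a *hub* if its column in $P$ is long. A few hubs are harmless, because they span a small subspace. When there are many, their projections can imitate the projection of an ordinary state at a lower $\ell_1$ cost. The following quantity balances the number of hubs against their length.

**Definition 2.** The *hub index* of a matrix $A$ with columns $a_j$ is

$$h(A)=\min_V\Big\{\dim V+\max_j\operatorname{dist}(a_j,V)^2\Big\},$$

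where $V$ ranges over linear subspaces.

**Theorem 1.** *For every transition matrix $P$,*

$$c\,(1+h(P))\le K_S(P)\le CS^2\Gamma^2(1+h(P))\log 2N.$$

The proof is in Appendix 1.

## Structure of the graph

### Independent sub-chains

Fix a finite collection $\mathcal Q$ of irreducible transition matrices, each with between $2$ and $n$ states. Let

$$P=Q_1\otimes\cdots\otimes Q_D,\qquad Q_d\in\mathcal Q,\quad D\ge2. \tag{3}$$

For $0\le s\le1$, define

$$\psi_Q(s)=\max_\mu\ \log\operatorname{tr}\big[(Q\operatorname{diag}(\mu)Q^T)^s\big],$$

where $\mu$ ranges over probability vectors and $\operatorname{tr}M^0$ means $\operatorname{rank}M$. This is a concave maximization on the state space of one sub-chain. Set

$$E=\max\Big\{0,\ \min_{0\le s\le1}\sum_{d=1}^D\psi_{Q_d}(s)\Big\}.$$

**Theorem 2.** *For the concatenation (3),*

$$E-C_{\mathcal Q}\sqrt D\log D\le\log K_S(P)\le E+2\log(S\Gamma)+\log D+C_{\mathcal Q}.$$

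*Thus $K_S(P)=e^EN^{o(1)}$ as $D\to\infty$, provided that $\log(S\Gamma)=o(D)$. If all the sub-chains equal $Q$, then $E/D$ depends only on $Q$. It is positive exactly when $\operatorname{rank}Q\ge2$ and some column of $Q$ has Euclidean norm larger than one.*

The proof is in Appendix 2.

Since long columns cause the difficulty, one may try to penalize them more heavily. This either removes the whole exponent or leaves it intact.

**Theorem 3.** *Consider the concatenation (3), and let $\Lambda=\log2S$.*

*(i) If every $Q_d$ is invertible, then*

$$\log K_S^{\rm w}(P)\le2\log\Gamma+C_{\mathcal Q}\,\Lambda\log(2+D/\Lambda).$$

*(ii) If some $Q_d$ is singular and $S\ge n$, then $K_S^{\rm w}(P)\ge c_{\mathcal Q}(1+h(P))$.*

*Hence, if $\log(S\Gamma)=o(D)$, then $K_S^{\rm w}(P)=N^{o(1)}$ in case (i) and $K_S^{\rm w}(P)=e^EN^{o(1)}$ in case (ii).*

The proof is in Appendix 3. For fixed $S$ and $\gamma$, the bound in (i) is polynomial in $\log N$. A memoryless two-state channel has a transition matrix of rank one, so appending a single such channel to the FSM moves it to case (ii).

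### Interacting sub-chains

Interference and scheduling make the transitions of each component depend on the state of the whole network. As observed in [1], the connectivity of the components is nevertheless preserved.

Fix a strongly connected directed graph $G$ on $n\ge2$ vertices, with loops allowed. Let $\mathcal P_D$ contain all chains on $\{1,\dots,n\}^D$ in which every coordinate moves along an edge of $G$ at each step. Define

$$\Phi(G)=\max_{(X,Y)}\min\Big\{H(Y),\ H(X\mid Y),\ \tfrac12H(X)\Big\},$$

where $H$ is Shannon entropy and the maximum is over random edges $X\to Y$ of $G$.

**Theorem 4.** *If $S\ge2$ and $\log(S\Gamma)=o(D)$, then each of*

$$\sup_{P\in\mathcal P_D}K_S(P),\qquad\sup_{P\in\mathcal P_D}K_S^{\rm w}(P),\qquad K_S^{\rm opt}(\mathcal P_D)$$

*equals $\exp(D\Phi(G)+o(D))$. Moreover, $\Phi(G)>0$ unless $G$ is a directed cycle.*

The proof is in Appendix 4. The worst chains contain $k$ hubs, each fed by $k$ states of its own. The three entropies limit, respectively, the number of hubs, the number of states that can reach one hub, and the total supply of $k^2$ feeding states.

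## Performance bounds

### Minimum number of observations

**Theorem 5.** *Let $\mathcal P$ be the family of all $N$-state chains, and let $1\le S\le N$. Then*

$$c\min\{N,S\Gamma\sqrt N\}\le K_S^{\rm opt}(\mathcal P)\le\sup_{P\in\mathcal P}K_S(P)\le C\min\{N,S\Gamma\sqrt N\}.$$

The upper bound is proved in Appendix 1 and the lower bound in Appendix 4. Thus the square-root growth announced in [1] is correct for recovery, although the RIP can fail. For fixed $\gamma$, it holds for every chain, with linear dependence on $S$ and no logarithm.

### Other decoders and bases

Following [9], a map $\mathcal D$, which may depend on $P$ and $R$, is an *$\alpha$-stable decoder* if, for every $x$,

$$\|\mathcal D(RBx)-x\|_w\le\alpha\min_{x''\ S\text{-sparse}}\|x-x''\|_w.$$

If $x$ is $S$-sparse and $RBx'=RBx$, such a decoder returns $x$ on both inputs, so $\|x-x'\|_w\le\alpha\|x'\|_w$. Therefore

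$$\|x\|_w\le(1+\alpha)\|x'\|_w\quad\text{whenever }x\text{ is }S\text{-sparse and }RBx'=RBx. \tag{4}$$

Success of (2) implies (4) with $\alpha=0$. We prove the lower bounds from (4) alone, which gives the following.

**Corollary 1.** *If success of (2) is replaced by the existence of an $\alpha$-stable decoder, the lower bounds on the number of observations in Theorems 1–5 hold after division by $(1+\alpha)^2$.*

Now suppose that the cost-to-go function is $Wx$, for an orthonormal basis $W$ such as a wavelet basis. For $\kappa\ge2$, let $J$ index the rows of $(BW)^{-1}$ of norm at most $\kappa\Gamma$. By (1), $|J|\ge(1-\kappa^{-2})N$.

**Corollary 2.** *Define $K$ as $K_S(P)$, but with sensing matrix $RBW$ and with recovery required only for vectors supported on $J$. Then*

$$c(1+h(PW))\le K\le C\min\big\{\kappa^2S^2\Gamma^2(1+h(PW))\log2N,\ \kappa S\Gamma\sqrt N\big\}.$$

The proof is in Appendix 1. Appendix 2 evaluates $h$ without using stochasticity. Hence, for a product basis with one fixed factor for each member of $\mathcal Q$, the exponent is obtained by replacing $Q_d$ with $Q_dW_d$.

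## Examples

**Forward counter.** In Equation (17) of [1], state $i$ moves uniformly to $\{1,2,i,i+1\}\cap\{1,\dots,n\}$. Call this matrix $Q$, with $n\ge4$. Its first two columns coincide and have squared norm at least $n/16$. Column $j\ge3$ is supported on $\{j-1,j\}$ and has squared norm in $[1/8,2/9]$.

For $D$ counters, the column $b$ of $B$ at $(1,\dots,1)$ satisfies $\|b\|_2^2\ge\gamma^2(n^D-1)16^{-D}$. Once this exceeds $4$, Chebyshev's inequality gives $\|Rb\|_2^2/K>2$ with probability at least $1-8/K$. On that event $RB/\sqrt K$ fails the RIP even at order one.

Nevertheless, $h(Q)<2$, as is seen by taking $V$ to be the span of the first column. For two counters, consider the $m=\lfloor(n-1)/2\rfloor$ columns $(1,j)$ with odd $j\ge3$. They are orthogonal and have squared norm at least $n/128$, so their hub index is at least $m/64$ by Lemma 1(c). Each equals the column $(2,j)$. Lemma 4 therefore gives $K_2^{\rm w}(Q\otimes Q)\ge c\sqrt N$.

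**Backward counter.** Let state $i>1$ move to $i-1$, and let state $1$ move to a uniform state. The matrix is invertible and has a column of squared norm $1+n^{-2}$. Its exponent is therefore positive, and weights remove it.

**Random walk.** Let each state move uniformly to the states within distance $\ell\ge1$, with $n\ge(2\ell+1)^2+2\ell$. Every squared column norm is at most $(2\ell+1)/(\ell+1)^2<1$, so independent walks have $h(P)\le1$.

For interacting walks, $\Phi(G)=\log(2\ell+1)$. Indeed, this value bounds $H(X\mid Y)$. It is attained when $Y$ is uniform on $\{\ell+1,\dots,n-\ell\}$ and $X-Y$ is an independent uniform step.

For fixed $S\ge2$ and $\gamma$, the results are as follows.

| Network | $K_S$ | $K_S^{\rm w}$ |
|---|---|---|
| One forward counter, $n\to\infty$ | $O(\log N)$ | $O(\log N)$ |
| Two independent forward counters, $n\to\infty$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |
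| Independent backward counters, $D\to\infty$ | $N^{a+o(1)}$, $a>0$ | $(\log N)^{O(1)}$ |
| Independent random walks, $D\to\infty$ | $O(\log N)$ | $O(\log N)$ |
| Interacting random walks, worst case, $D\to\infty$ | $(2\ell+1)^{D+o(D)}$ | $(2\ell+1)^{D+o(D)}$ |

## Conclusions

Concatenating sub-chains can raise the number of observations from logarithmic to polynomial in the number of states. For independent sub-chains, the exponent is computed from the individual transition matrices, and their invertibility decides whether weights can remove it. For interacting sub-chains, the worst-case exponent is computed from the connectivity graph. Our analysis does not cover estimation noise in $P$, exact exponents for sparsity polynomial in $N$, or the joint design of projection and weights.

## Endnotes

ᵃ Thus $K$ counts projections, each of which may involve all states. It does not count the states visited by a sample-path.

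ᵇ As in the RIP, both signs are allowed. One may read $x$ as the deviation of a positive cost-to-go function from a known constant.

## Appendix 1

### Preliminary lemmas

For a probability vector $\mu$, let $M_\mu=\sum_j\mu_ja_ja_j^T$, with eigenvalues $\lambda_i(M_\mu)$. Define

$$\Delta(A)=\max_\mu\sum_i\min\{\lambda_i(M_\mu),1\}.$$

**Lemma 1.** *(a) The index $h$ is unchanged by a linear isometric embedding of the columns. Moreover, $h(tA)\le\max\{1,t^2\}h(A)$ and $h(\sum_{i=1}^mA_i)\le m\sum_ih(A_i)$.*

*(b) $h(A)\le\min\{\operatorname{rank}A,\ \max_j\|a_j\|_2^2,\ 2\|A\|_F\}$.*

*(c) $\Delta(A)\le h(A)\le2\Delta(A)$.*

*Proof.* (a) Projecting $V$ onto the column span increases neither its dimension nor the distances, which gives the invariance. The scaling bound is immediate. For sums, add the optimal subspaces and apply Cauchy–Schwarz to the distances.

(b) Take $V$ to be the column span, the zero subspace, or the span of the columns with $\|a_j\|_2^2>\|A\|_F$. There are at most $\|A\|_F$ such columns.

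(c) For $M\succeq0$,

$$\sum_i\min\{\lambda_i(M),1\}=\min_{0\preceq X\preceq I}\{\operatorname{tr}X+\operatorname{tr}[(I-X)M]\}.$$

By the minimax theorem [10],

$$\Delta(A)=\min_{0\preceq X\preceq I}\Big\{\operatorname{tr}X+\max_ja_j^T(I-X)a_j\Big\}.$$

Restricting $X$ to projections gives $\Delta\le h$. Conversely, the projection $\Pi$ onto the eigenvectors of $X$ with eigenvalue at least $1/2$ satisfies $\operatorname{tr}\Pi\le2\operatorname{tr}X$ and $I-\Pi\preceq2(I-X)$. ∎

Write $A_J$ for the submatrix with columns in $J$. Lemma 1 gives

$$h(B)\le2(1+h(P)),\qquad h(P_J)\le8(1+h(B_J)). \tag{5}$$

The same inequalities hold for $BW$ and $PW$.

**Lemma 2.** *Let $A$ be $N\times N$, let $\rho\ge1$, and suppose that*

$$|z_j|\le\rho\|Az\|_2+\|z\|_1/(4S)\qquad\text{for all }z\text{ and all }j\in J.$$

*Let $R$ be binary, with*

$$K\ge C\big(1+\min\{N,\ \rho^2S^2h(A)\log2N,\ \rho S\|A\|_F\}\big).$$

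*Then, with probability at least $1/2$, $\ell_1$ minimization recovers from $RAx$ every $S$-sparse $x$ supported on $J$.*

*Proof.* If recovery fails, some non-zero $z\in\ker RA$ has at least half of its $\ell_1$ norm on at most $S$ indices of $J$. The hypothesis then gives $\|z\|_1\le r\|Az\|_2$, where $r=4\rho S$. Hence $\ker R$ meets

$$\mathcal T=\{Az:\ \|Az\|_2=1,\ \|z\|_1\le r\}.$$

Let $\omega=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, with $g$ standard Gaussian. The escape theorem [11, Theorem 9.4.7] shows that $\ker R$ misses $\mathcal T$ with probability at least $1/2$ if $K\ge C(1+\omega^2)$. It remains to bound $\omega$ in three ways.

First, $\omega\le\sqrt N$. Second, splitting $g$ along the optimal subspace $V$ and its orthogonal complement gives

$$\omega\le\sqrt{h(A)}\,\big(1+r\sqrt{2\log2N}\big).$$

For the third bound, note that $\Pr(|g_1|\le t)\ge e^{-2/t^2}$. For $t\ge\sqrt2$ this follows from Chebyshev's inequality. For smaller $t$, concavity bounds the probability below by $t/(2\sqrt2)\ge e^{-2/t^2}$.

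By Šidák's inequality [12], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\mathcal C=\{v:\|A^Tv\|_\infty\le\tau\}$ has measure at least $\exp(-2\|A\|_F^2/\tau^2)$. Gaussian concentration bounds the same measure above by $\exp(-[\mathbb E\operatorname{dist}(g,\mathcal C)]^2/2)$. Consequently,

$$\omega\le\mathbb E\operatorname{dist}(g,\mathcal C)+r\tau\le2\|A\|_F/\tau+r\tau.$$

Optimizing $\tau$ gives $\omega^2\le8r\|A\|_F$. ∎

**Lemma 3.** *There is an absolute constant $C_1$ such that, if $R$ is binary and $h(A)\ge C_1K$, then with probability at least $7/8$,*

$$\|A^TR^Tu\|_\infty>\sqrt K\|u\|_2\qquad\text{for all }u\ne0.$$

*Proof.* Let $\mu$ attain $\Delta=\Delta(A)\ge C_1K/2$. Obtain $M$ from $M_\mu$ by truncating its eigenvalues at one. Then $\operatorname{tr}M=\Delta$, $\|M\|\le1$ and $\|M\|_F^2\le\Delta$.

For a unit vector $u$, the coordinates of $R^Tu$ are independent and centered, with unit variance and bounded subgaussian norm. The Hanson–Wright inequality [13] gives

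$$\Pr\big(|u^TRMR^Tu-\Delta|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

Take $t=\Delta/4$ and a $1/4$-net of the sphere with at most $9^K$ points. Then $\|RMR^T-\Delta I\|\le\Delta/2$ with probability at least $1-2\cdot9^Ke^{-c\Delta}$. For large $C_1$ this probability is at least $7/8$, and on this event every unit $u$ satisfies

$$\|A^TR^Tu\|_\infty^2\ge u^TRM_\mu R^Tu\ge\Delta/2>K.\qquad∎$$

We also use two elementary facts. For binary $R$, we have $\|Rv\|_2\le\sqrt K\|v\|_1$. By linear programming duality, (4) provides for each $S$-sparse $x$ a vector $u$ with

$$|\langle u,Rb_j\rangle|\le w_j\ \text{ for all }j,\qquad\langle u,RBx\rangle\ge\frac{\|x\|_w}{1+\alpha}. \tag{6}$$

### Proof of Theorem 1, the upper bound in Theorem 5, and Corollary 2

By (1), Lemma 2 applies to $A=B$ with $\rho=\Gamma$ and all indices in $J$. Together with (1) and (5), it gives the upper bounds in both theorems. For the corollary, use $A=BW$ and $\rho=\kappa\Gamma$.

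The average column sum of $P$ is one, so some $j$ has $\|b_j\|_1\le2$. Apply (6) to $x=e_j$ with unit weights. The resulting $u$ is non-zero and satisfies

$$\|B^TR^Tu\|_\infty\le1\le2(1+\alpha)\sqrt K\|u\|_2.$$

If this happens with probability at least $1/2$, Lemma 3 forces $h\big(B/(2+2\alpha)\big)<C_1K$. Lemma 1(a), inequality (5) and $K\ge1$ then give $1+h(P)\le C(1+\alpha)^2K$.

In the corollary, $|J|\ge3N/4$, so some $j\in J$ has $\|BWe_j\|_2^2\le16/3$. By Markov's inequality, $\|RBWe_j\|_2\le7\sqrt K$ with probability at least $7/8$. The same argument now applies to $BW/7$. ∎

## Appendix 2

### Proof of Theorem 2

Let $E_0=\min_s\sum_d\psi_{Q_d}(s)$. By Theorem 1 and Lemma 1(c), it suffices to show that

$$E_0-C_{\mathcal Q}\sqrt D\log D\le\log\Delta(P)\le E_0.$$

*Upper bound.* Since $\min\{\lambda,1\}\le\lambda^s$ for $\lambda>0$, we have $\log\Delta(P)\le\psi_P(s)$. We claim that $\psi_P(s)\le\sum_d\psi_{Q_d}(s)$. This parallels the additivity arguments of Arimoto [14] and of Ogawa and Nagaoka [15].

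For $s=0$ and $s=1$, the claim follows because ranks and largest column norms are multiplicative. For $0<s<1$, put $p=s/(1-s)$. Every $M\succeq0$ satisfies

$$(\operatorname{tr}M^s)^{1/s}=\inf\{\operatorname{tr}MX:\ X\succ0,\ \operatorname{tr}X^{-p}\le1\}. \tag{7}$$

Indeed, in an eigenbasis of $X$, concavity and Hölder's inequality give

$$\operatorname{tr}M^s\le\sum_iM_{ii}^s\le(\operatorname{tr}MX)^s(\operatorname{tr}X^{-p})^{1-s}.$$

Equality is approached by taking $X$ proportional to $(M+\epsilon I)^{s-1}$ and letting $\epsilon\to0$.

By (7) and the minimax theorem, $e^{\psi_A(s)/s}=\inf_X\max_ja_j^TXa_j$. If each $X_d$ is feasible for $Q_d$, then $\bigotimes_dX_d$ is feasible for $P$, and its objective value is the product of the individual values. This proves the claim.

*Lower bound.* Let $N_d$ be the size of $Q_d$. Restrict each $\mu_d$ to have entries at least $1/(DN_d)$, and set

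$$F(\mu,s)=\sum_d\log\operatorname{tr}M_d^s,\qquad M_d=Q_d\operatorname{diag}(\mu_d)Q_d^T.$$

The matrix $M_d$ has $\operatorname{rank}Q_d$ non-zero eigenvalues, all in $[c_{\mathcal Q}/D,C_{\mathcal Q}]$. Thus $F$ is continuous. It is concave in $\mu$ and convex in $s$, so it has a saddle point $(\mu,s)$.

Mixing unrestricted maximizers with the uniform distribution, at weight $1/D$, shows that the saddle value satisfies

$$F\ge\sum_d\psi_{Q_d}(s)+D\log(1-1/D)\ge E_0-\log4.$$

Independently for each $d$, choose a non-zero eigenvalue of $M_d$ with probability proportional to its $s$th power. Let $Z$ be the sum of their logarithms. Then $\mathbb EZ=\partial_sF$ and $\operatorname{Var}Z\le C_{\mathcal Q}D\log^2D$. Using the product distribution $\bigotimes_d\mu_d$ in the definition of $\Delta$ gives

$$\Delta(P)\ge e^F\,\mathbb E\exp\big(\min\{(1-s)Z,-sZ\}\big).$$

Optimality of $s$ gives $\mathbb EZ=0$ if $0<s<1$, $\mathbb EZ\ge0$ if $s=0$, and $\mathbb EZ\le0$ if $s=1$. In each case the minimum is at least $-|Z-\mathbb EZ|$. Jensen's inequality yields $\log\Delta(P)\ge F-\sqrt{\operatorname{Var}Z}$, as required.

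*Positivity.* The value $\psi_Q(0)$ is $\log\operatorname{rank}Q$, and $\psi_Q(1)$ is the logarithm of the largest squared column norm. The two stated conditions are therefore necessary. Conversely, if $Q$ has $N_1$ states, a point mass and the uniform distribution give

$$\psi_Q(s)\ge\max\big\{s\psi_Q(1),\ \log\operatorname{tr}(QQ^T/N_1)^s\big\}.$$

Under the two conditions, the right side is continuous and positive on $[0,1]$. ∎

## Appendix 3

### Proof of Theorem 3(i)

Write column $j$ of $P$ as $t_ju_j$, where $u_j=\bigotimes_du_{d,j_d}$ and the $u_{d,i}$ are the normalized columns of $Q_d$. By invertibility, there is $\theta\in[1/2,1)$, depending only on $\mathcal Q$, such that $|\langle u_{d,i},u_{d,i'}\rangle|\le\theta$ for $i\ne i'$. Put

$$\eta=\frac1{4S},\qquad r=\Big\lceil\frac{\log4S}{\log(1/\theta)}\Big\rceil.$$

We first construct short vectors that are approximately dual to the $u_j$. Fix $j$. Invertibility provides vectors $v_d$ with

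$$\langle v_d,u_{d,j_d}\rangle=0,\qquad\langle v_d,u_{d,i}\rangle=\langle u_{d,j_d},u_{d,i}\rangle\quad(i\ne j_d).$$

Their norms are at most some $\nu\ge1$ depending only on $\mathcal Q$. Define $\beta_k$ by

$$\sum_k\beta_k\zeta^k=(1-\theta^2)\sum_{l=0}^{r-1}\big(\theta^2-(1-\theta^2)\zeta\big)^l.$$

Then $\beta_k=0$ for $k\ge r$, and

$$|\beta_k|\le(1-\theta^2)^{k+1}\sum_{l\ge k}\binom lk\theta^{2(l-k)}=1.$$

For $T\subseteq\{1,\dots,D\}$, let $u_j^{(T)}$ be $u_j$ with its $d$th factor replaced by $v_d$ for every $d\in T$. Set $\phi_j=\sum_T\beta_{|T|}u_j^{(T)}$. The summands are orthogonal, so

$$\|\phi_j\|_2^2\le\nu^{2r}\binom{D+r}r\le\big(e\nu^2(1+D/r)\big)^r=:\rho_0^2.$$

If $i$ and $j$ differ in $m$ coordinates, then

$$\langle\phi_j,u_i\rangle=p(m)\langle u_j,u_i\rangle,\qquad p(m)=\sum_k\beta_k\binom mk.$$

Substituting $\zeta=z/(1-z)$ gives

$$\sum_{m\ge0}p(m)z^m=(1+\zeta)\sum_k\beta_k\zeta^k=1-\Big(\frac{\theta^2-z}{1-z}\Big)^r.$$

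On the circle $|z|=\theta$, the last fraction has modulus $\theta$. Cauchy's estimate therefore gives $|p(m)-\delta_{m0}|\theta^m\le\theta^r\le\eta$. Hence

$$|\langle\phi_j,u_i\rangle-\delta_{ij}|\le\eta\qquad\text{for all }i,j.$$

Now choose $w_i=\gamma t_i+\rho_0/\eta$. Since $\gamma Px=x-Bx$,

$$\gamma t_j|x_j|\le|\langle\phi_j,x-Bx\rangle|+\eta\sum_i\gamma t_i|x_i|\le\rho_0\|Bx\|_2+\eta\|x\|_w.$$

Adding $\rho_0/\eta$ times the first inequality of (1), we obtain

$$w_j|x_j|\le\rho_0(1+4S\Gamma)\|Bx\|_2+\|x\|_w/(4S).$$

Thus Lemma 2 applies to $A=B\operatorname{diag}(w)^{-1}$. Its columns have norm at most $(1+\gamma t_j)/w_j\le1$, so $h(A)\le1$ and

$$K_S^{\rm w}(P)\le C\rho_0^2S^4\Gamma^2\log2N.$$

Since $\Lambda\le r\le C_{\mathcal Q}\Lambda$ and $N\le n^D$, taking logarithms proves (i). ∎

### Proof of Theorem 3(ii)

**Lemma 4.** *Let $P$ be any transition matrix, $J$ a non-empty set of states, and $0<\rho\le1$. Suppose that each $j\in J$ admits a non-zero $S$-sparse $x$ with $Px=0$ and $|x_j|\ge\rho\|x\|_1$. If, for binary $R$, some weights satisfy (4) with probability at least $1/2$, then*

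$$K\ge c\rho^2(1+h(P_J))/(1+\alpha)^2.$$

*Proof.* Given such weights, choose $j\in J$ with the largest weight, and apply (6) to the corresponding $x$. Since $Bx=x$,

$$\frac{\rho w_j\|x\|_1}{1+\alpha}\le\langle u,Rx\rangle\le\sqrt K\|u\|_2\|x\|_1.$$

Thus $u\ne0$ and

$$\|B_J^TR^Tu\|_\infty\le w_j\le(1+\alpha)\rho^{-1}\sqrt K\|u\|_2.$$

The event in Lemma 3 does not involve the weights, so $h(\rho B_J/(1+\alpha))<C_1K$. Lemma 1(a) and (5) finish the proof. ∎

Reorder the factors so that $P=Q_1\otimes P'$ with $Q_1$ singular. Take a non-zero $\xi\in\ker Q_1$, and let $a$ index an entry of largest magnitude. The vectors $\xi\otimes e_i$ satisfy Lemma 4 with $\rho=1/n$, where $J$ is the set of states whose first coordinate is $a$.

Column $a$ of $Q_1$, say $q$, is non-zero by irreducibility. Hence

$$h(P_J)=h(\|q\|_2P')\ge c_{\mathcal Q}h(P').$$

Finally, subspaces of the form $\mathbb R^{N_1}\otimes V$ show that $h(P)\le n\,h(P')$. This proves (ii), and the asymptotic statement follows from Theorem 2 and its proof. ∎

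## Appendix 4

### Arbitrary projections

The next lemma makes no assumption on $R$. Its first step is the leverage argument used for deterministic sketches in [16].

**Lemma 5.** *Fix vectors $a_y,r_{y,i}\in\mathbb R^K$ for $1\le y\le k$ and $1\le i\le L$, where $k\ge384K$. Let $\xi_y=a_y+\sum_i\varepsilon_{y,i}r_{y,i}$, with independent uniform signs. Choose $(y_0,i_0)$ uniformly and independently of the signs. With probability at least $3/4$, there are coefficients $\lambda_y$ such that*

$$r_{y_0,i_0}=\sum_{y\ne y_0}\lambda_y\xi_y,\qquad\|\lambda\|_1\le80\sqrt{K/L}.$$

*Proof.* Let $|v|_*$ be the least $\|\lambda\|_2$ for which $v=\sum_{y\ne y_0}\lambda_y\xi_y$. This is a Euclidean norm on the span of these vectors, and it is infinite outside the span.

Let $\Pi$ project $\mathbb R^k$ onto the row space of $[\xi_1,\dots,\xi_k]$. Put $\pi=\Pi_{y_0y_0}$ and $\delta=192K/k\le1/2$. Since $\operatorname{tr}\Pi\le K$, we have $\Pr(\pi>\delta)\le1/192$. If $\pi\le\delta$, the kernel vector $(I-\Pi)e_{y_0}$ gives $|\xi_{y_0}|_*^2\le\pi/(1-\pi)\le2\delta$. Therefore

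$$\Pr(|\xi_{y_0}|_*^2>2\delta)\le1/192. \tag{8}$$

Condition on $y_0$ and on the signs with $y\ne y_0$. This fixes the norm and the number $\sigma^2=\sum_i|r_{y_0,i}|_*^2$.

If $\sigma$ is finite, then $Z=\sum_i\varepsilon_{y_0,i}r_{y_0,i}$ satisfies $\mathbb E|Z|_*^2=\sigma^2$ and $\mathbb E|Z|_*^4\le3\sigma^4$. By the Paley–Zygmund inequality, $|Z|_*^2\ge\sigma^2/2$ with probability at least $1/12$. One of $a_{y_0}\pm Z$ has norm at least $|Z|_*$. By symmetry, $|\xi_{y_0}|_*^2\ge\sigma^2/2$ with probability at least $1/24$.

If $\sigma$ is infinite, some $r_{y_0,i}$ lies outside the span. Flipping its sign shows that $|\xi_{y_0}|_*$ is infinite with probability at least $1/2$.

Combining the two cases with (8) gives $\Pr(\sigma^2>4\delta)\le1/8$. Markov's inequality in $i_0$ then gives $|r_{y_0,i_0}|_*^2\le32\delta/L$ with probability at least $3/4$. It remains to use $\|\lambda\|_1\le\sqrt k\|\lambda\|_2$. ∎

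We apply the lemma to chains with $k$ pairs of hubs $y^\pm$. Each pair is fed by $L$ states of its own, called *leaves*. If leaf $(y,i)$ moves to $y^{\varepsilon_{y,i}}$, then

$$\xi_y:=\gamma^{-1}RB(e_{y^-}-e_{y^+})=a_y+\sum_i\varepsilon_{y,i}Re_{(y,i)}, \tag{9}$$

where $a_y$ does not depend on the signs.

### Proof of Theorem 4

We use the method of types [17]. There are at most $(D+1)^{n^2}$ joint types of length $D$. The marginal and conditional type classes have sizes at most $e^{DH(X)}$, $e^{DH(Y)}$ and $e^{DH(X|Y)}$, and at least $(D+1)^{-n^2}$ times these values.

*Upper bound.* Write $P=\sum_\tau P_\tau$, where $P_\tau$ retains the entries whose row and column have joint type $\tau$. Only types supported on the edges of $G$ contribute.

The matrix $P_\tau$ has at most $e^{DH(Y)}$ non-zero columns, each of squared norm at most $e^{DH(X|Y)}$. It has at most $e^{DH(X)}$ non-zero rows, each of norm at most one. Lemma 1(b) gives $h(P_\tau)\le2e^{D\Phi(G)}$. By Lemma 1(a),

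$$h(P)\le2(D+1)^{2n^2}e^{D\Phi(G)}.$$

Theorem 1 now bounds all three quantities.

If $G$ is a directed cycle, then $\Phi(G)=0$ and the proof is complete. Otherwise $G$ has more edges than vertices. The uniform distribution on its edges then makes all three entropies positive, so $\Phi(G)>0$.

*Packing the hubs.* Take joint types of length $D-3$, supported on the edges, that converge to a maximizer of $\Phi(G)$. Such a type defines a biregular bipartite graph between its marginal classes $\mathcal X$ and $\mathcal Y$. Let $q$ be the degree on the side $\mathcal Y$, and put

$$k=\Big\lfloor\tfrac12\min\big\{|\mathcal Y|,\ q,\ |\mathcal X|^{1/2}\big\}\Big\rfloor=e^{D\Phi(G)+o(D)}.$$

We greedily select $k$ centers in $\mathcal Y$, with disjoint sets of $k$ neighbors each. At any stage, the set $U$ of used neighbors has size at most $k^2\le|\mathcal X|/4$. By biregularity, a vertex of $\mathcal Y$ has on average at most $q/4$ neighbors in $U$. Hence at least half of $\mathcal Y$ has at least $q/2\ge k$ unused neighbors. Fewer than half have been chosen as centers, so the selection can continue.

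*Building the chain.* Since some vertex of $G$ has two successors, there is a choice of successors $f$ that is not onto. Choose $b$ outside its image and a predecessor $a$ of $b$. For each center $y$, define the hubs

$$y^+=(b,f(a),f(b),y),\qquad y^-=(f(a),b,f(b),y).$$

Their leaves are the states $(a,a,b,v)$, where $v$ ranges over the selected neighbors of $y$. Each leaf is allowed to move to either of its hubs. All other states move by $f$ in every coordinate. Since $b$ is not in the image of $f$, a hub is entered only from its own leaves, and no leaf is ever entered.

*Binary projections and arbitrary weights.* Send each leaf to its two hubs with equal probability. Then $P(e_{y^+}-e_{y^-})=0$. The $k$ columns $y^+$ are orthogonal with squared norm $k/4$, so their hub index is at least $k/4$ by Lemma 1(c). Lemma 4, with $\rho=1/2$, gives $K\ge ck/(1+\alpha)^2$. This bounds the first two quantities from below.

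*Arbitrary projections and unit weights.* Fix $R$ with $K<k/(320(1+\alpha))^2$, and route the leaves by random signs. By (9) and Lemma 5 with $L=k$, with probability at least $3/4$ the vectors

$$x=e_{(y_0,i_0)},\qquad x'=\gamma^{-1}\sum_{y\ne y_0}\lambda_y(e_{y^-}-e_{y^+})$$

satisfy $RBx'=Rx=RBx$ and $\|x'\|_1\le320\sqrt{K/k}$. This violates (4). For any distribution of $R$, averaging yields one chain in $\mathcal P_D$ for which (4) fails with probability at least $3/4$. This bounds the third quantity from below. ∎

### Proof of the lower bound in Theorem 5

Let $m=\min\{N,S\Gamma\sqrt N\}$. We may assume that $m\ge6$. We may also assume that $S\le\sqrt N$, since reducing a larger $S$ to $\lfloor\sqrt N\rfloor$ leaves $m$ unchanged. Put

$$k=\lfloor m/6\rfloor\ge m/12,\qquad L=\lfloor N/(6k)\rfloor\ge N/(2m).$$

Then $k(L+2)+S\le N$.

Take $k$ pairs of hubs with $L$ leaves per pair, and route the leaves by random signs. Make the hubs and all spare states absorbing. Next, choose a uniform leaf $(y_0,i_0)$, make it absorbing, and redirect $S-1$ spare states to it. Equation (9) remains valid for $y\ne y_0$.

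Let $x$ equal $1$ at this leaf, $\gamma$ at the redirected states, and $0$ elsewhere. Then $x$ is $S$-sparse, $\|x\|_1\ge S/2$, and $Bx=\Gamma^{-1}e_{(y_0,i_0)}$.

Fix any $R$ with $K\le k/384$. By Lemma 5, with probability at least $3/4$ the vector

$$x'=(\gamma\Gamma)^{-1}\sum_{y\ne y_0}\lambda_y(e_{y^-}-e_{y^+})$$

satisfies $RBx'=RBx$ and $\|x'\|_1\le320\,\Gamma^{-1}\sqrt{K/L}$. Averaging over $R$ as before, (4) can hold with probability at least $1/2$ for every chain only if

$$K\ge\min\Big\{\frac k{384},\ \frac{S^2\Gamma^2L}{640^2(1+\alpha)^2}\Big\}.$$

Since $S^2\Gamma^2L\ge m/2$, the right side is at least $cm/(1+\alpha)^2$. ∎

## References

1. M Levorato, U Mitra, A Goldsmith, Structure-based learning in wireless networks via sparse approximation. *EURASIP J. Wirel. Commun. Netw.* **2012**, 278 (2012)
2. G Raskutti, MJ Wainwright, B Yu, Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–2259 (2010)
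3. M Rudelson, S Zhou, Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory* **59**(6), 3434–3447 (2013)
4. M März, C Boyer, J Kahn, P Weiss, Sampling rates for $\ell^1$-synthesis. arXiv:2004.07175 (2020)
5. J Kelner, F Koehler, R Meka, D Rohatgi, Feature adaptation for sparse linear regression. arXiv:2305.16892 (2023)
6. J Kelner, F Koehler, R Meka, D Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409 (2024)
7. Y Zhang, MJ Wainwright, MI Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**(1), 752–799 (2017)
8. J Kelner, F Koehler, R Meka, D Rohatgi, On the power of preconditioning in sparse linear regression. arXiv:2106.09207 (2021)
9. A Cohen, W Dahmen, R DeVore, Compressed sensing and best $k$-term approximation. *J. Am. Math. Soc.* **22**(1), 211–231 (2009)
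10. M Sion, On general minimax theorems. *Pac. J. Math.* **8**(1), 171–176 (1958)
11. R Vershynin, *High-Dimensional Probability*, 1st edn. (Cambridge University Press, Cambridge, 2018)
12. Z Šidák, Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **62**, 626–633 (1967)
13. M Rudelson, R Vershynin, Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**(82), 1–9 (2013)
14. S Arimoto, On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory* **19**(3), 357–359 (1973)
15. T Ogawa, H Nagaoka, Strong converse to the quantum channel coding theorem. *IEEE Trans. Inf. Theory* **45**(7), 2486–2489 (1999)
16. J Nelson, H Nguyen, DP Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725 (2012)
17. I Csiszár, J Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edn. (Cambridge University Press, Cambridge, 2011)
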